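\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\intvp}{\mathcal{I}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\SB}{\mathrm{SLR}}
\newcommand{\PP}{\mathrm{PP}}
\DeclareMathOperator{\vars}{vars}
\DeclareMathOperator{\gnd}{gnd}
\DeclareMathOperator{\elim}{elim}
\DeclareMathOperator{\idef}{idef}
\DeclareMathOperator{\tren}{tren}
\DeclareMathOperator{\tfacts}{tfacts}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{A Short Correctness Proof for the Datalog Hammer\\
Modulo Simple Linear Real Arithmetic}
\author{Claude}
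\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bromberger et al.\ translate verification conditions for
Bernays-Sch\"onfinkel clauses over the reals into ground formulas over
finitely many test points and, for Horn clauses and positive conjectures,
into Datalog. The input has no free constants, and its constraints must
reduce to variable bounds once the predicates given by ground facts are
resolved away. The conjecture avoids these predicates and has only bounds as
arithmetic atoms. We give a short proof that both translations are correct,
under the same assumptions and with the same test points. It applies one
propositional renaming lemma twice: from the reals to the test points, and
from the test points to the reals.
\end{abstract}

\section{Introduction}\label{sec:intro}

A supervisor is a small set of rules that monitors safety critical software,
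such as an engine controller. Its rules compare sensor readings with
thresholds and table entries, and a typical verification condition says that
every reading leads to an output. Bromberger, Dragoste, Faqeh, Fetzer,
Kr\"otzsch, and Weidenbach~\cite{Hammer} model such a condition as an
entailment $N\models\forall\bar y.\phi$. Here $N$ belongs to $\BS(\SB)\PP$:
it is a Bernays-Sch\"onfinkel clause set without free constants whose real
arithmetic constraints become variable bounds after the tables, or
\emph{positively grounded predicates}, are resolved away. The formula $\phi$
is a Boolean combination of bounds and of atoms over the other predicates.

Their main result is that two translations, called \emph{hammers}, are
correct. The entailment holds if and only if a ground formula $\psi$ over
finitely many test points is unsatisfiable~\cite[Lemma~12]{Hammer}. For Horn
$N$ and a first-order atom $\phi$, it holds if and only if an arithmetic-free
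Horn clause set $N_D$ is unsatisfiable~\cite[Lemma~14]{Hammer}. The proof
constructs and verifies five interpretations: one restores the positively
grounded predicates (Lemma~6 there), two connect the input with $\psi$
(Lemmas~10 and~11), and two connect $\psi$ with $N_D$ (Lemma~14).

We derive both equivalences, Theorem~\ref{thm:main}, from one substitution.
The input, $\psi$, and $N_D$ all ask the same propositional question, over
different sets of real numbers. Any map that keeps each number inside its
interval, as delimited by the bounds, carries entailments from one such set to
another, Lemma~\ref{lem:rename}. Two choices of this map and one trivial step
give a cycle of implications. No interpretation has to be transferred between
$N$ and its resolved form, no test point has to be fitted to a counter
example, and no model of $\psi$ has to be turned into a model of $N_D$. The
equivalences also need neither the Horn property nor an atomic conjecture;
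these only make $N_D$ a Datalog program.

\myparagraph{Related Work:}
The fragment, the test points, both hammers, and the reductions for
existential and positive conjectures are due to~\cite{Hammer}, which draws on
test points for quantifier elimination~\cite{LW}. The sorted Datalog
hammer~\cite{Sorted} treats Horn clauses over several sorts, with separate
test points and extrapolation functions for the predicates. It is a different
translation and is not covered here. Finite instantiation for related
fragments has been justified by projection functions~\cite{BMS,GdM}, by
uniform models~\cite{VW,HVW}, and by an analysis of superposition
derivations~\cite{EP}. Voigt and Weidenbach~\cite{VW} admit free constants, so
decidability for universal conjectures also follows from their result by
Skolemization, with other instantiation points. We use none of these results.

The ingredients of our lemma are old. Read in terms of models, renaming pulls
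an interpretation back along a map, a basic device of logic without
equality~\cite{CDJ}. For a map from the reals onto the test points, this is
the projection argument of~\cite{BMS,GdM} and the extrapolation
in~\cite[Lemma~10]{Hammer}, where positively grounded predicates are likewise
restricted to their facts. Making an atom false because it never occurs
positively is the pure literal rule~\cite{DP}. Our contribution is to combine
the two in a single substitution with arbitrary source and target, so that it
can also be applied in the opposite direction and yields both hammers at once.

Section~\ref{sec:prelims} fixes the logic. Section~\ref{sec:theory} defines
the hammers, proves them correct, and then turns to existential and positive
conjectures. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

The definitions and most of the notation are those of~\cite{Hammer}.

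\myparagraph{Clauses with Linear Arithmetic:}
Terms are built from variables, integers, and free constants by $+$ and $-$.
An \emph{arithmetic atom} compares two terms by some
${\triangleleft}\in\{<,\leq,=,\neq,\geq,>\}$. It is a \emph{bound} if it has
the form $x\triangleleft c$ for a variable $x$ and $c\in\Int$. A
\emph{first-order atom} $P(\bar t)$ has a free predicate $P$. A clause
$\Lambda\parallel C$ consists of a conjunction $\Lambda$ of arithmetic atoms
and a disjunction $C$ of first-order literals, and it stands for the universal
closure of $\Lambda\to C$. It is \emph{Horn} if $C$ has at most one positive
literal. Interpretations have domain $\Real$, give the arithmetic symbols
their standard meaning, and are arbitrary on free predicates and constants. We
write $\vars(\cdot)$ for the variables of an expression and $\gnd_B(N)$ for
the ground instances of $N$ over a set $B$ of constants.

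A formula is \emph{pure} if it has no free constants, and \emph{abstracted} if
all arguments of its first-order atoms are variables. Abstraction is no loss
of generality, since an argument $t$ can be replaced by a fresh variable $x$
under the premise $x=t$. In particular, a \emph{fact}, i.e., a ground positive
unit clause such as $P(3,5)$, is represented as $x=3,y=5\parallel P(x,y)$.

\myparagraph{Positively Grounded Predicates:}
A predicate is \emph{positively grounded} in a clause set $N$ if it occurs
positively only in facts. Let $S$ be a set of such predicates. We speak of
$S$-facts and $S$-literals when the predicate lies in $S$. The set
$\elim(S,N)$ contains the $S$-facts of $N$ and the following clauses. Take any
other clause $\Lambda\parallel C$ of $N$ and any substitution $\sigma$ for the
variables of its $S$-literals that turns the atoms of all these literals into
facts of $N$. Form $(\Lambda\parallel C)\sigma$, delete its $S$-literals, and
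simplify its arithmetic atoms to equivalent ones. Atoms that evaluate to true
are omitted, and the clause is omitted if an atom evaluates to false.

\begin{definition}[Admissible Input]\label{def:input}
A triple $(N,S,\phi)$ is \emph{admissible} if
(i)~$N$ is a finite, pure, abstracted clause set;
(ii)~$S$ is a set of predicates positively grounded in $N$, and every
arithmetic atom of $\elim(S,N)$ is a bound; and
(iii)~$\phi$ is a Boolean combination of bounds and abstracted first-order
atoms with predicates outside $S$.
\end{definition}

When $S$ is the set of all positively grounded predicates, (i) and~(ii) define
the fragment $\BS(\SB)\PP$, and (iii) is the assumption that~\cite{Hammer}
places on conjectures.

\myparagraph{Propositional Logic:}
Entailment is closed under substitution: if $M\models\chi$ for a possibly
infinite set $M$, and $\theta$ replaces propositional variables by formulas,
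then $M\theta\models\chi\theta$. Indeed, if a valuation $v$ satisfies
$M\theta$, then $p\mapsto v(p\theta)$ satisfies $M$ and hence $\chi$, so $v$
satisfies $\chi\theta$. We also use the simplest case of Herbrand's theorem.
Let $M$ be a set of universal formulas without arithmetic or equality whose
terms are variables or constants from a set $B\neq\emptyset$. Then $M$ is
satisfiable in ordinary first-order logic if and only if $\gnd_B(M)$ is
propositionally satisfiable.

\section{The Correctness of the Hammers}\label{sec:theory}

Fix an admissible $(N,S,\phi)$, let $\bar y=(y_1,\ldots,y_k)$ list the
variables of $\phi$, and put $m=\max(1,k)$.

\subsubsection*{The Two Hammers:}

For every bound $x\triangleleft c$ of $\elim(S,N)$ or $\phi$, cut the real
line where the truth value of the bound changes: just below $c$ for $<$ and
$\geq$, just above $c$ for $\leq$ and $>$, and at both places for $=$ and
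$\neq$. The pieces form a finite partition $\intvp$ of $\Real$ into intervals.
By construction:
\begin{itemize}
\item[(I1)] Every bound of $\elim(S,N)$ or $\phi$ has a constant truth value
on each $I\in\intvp$.
\item[(I2)] If $c$ is an argument of an $S$-fact of $N$, then
$[c,c]\in\intvp$, since the fact contributes a bound $x=c$.
\end{itemize}
The set $B$ of \emph{test points} has one free constant $a_{I,1}$ for each
one-point interval $I\in\intvp$, and $m$ free constants
$a_{I,1},\ldots,a_{I,m}$ for each infinite one. A \emph{placement} is a map
$\gamma\colon B\to\Real$ with $a_{I,j}\gamma\in I$ for all $a_{I,j}\in B$. We
write $B\gamma$ for its image. Let $\idef(B)$ be the conjunction of the
comparisons with the endpoints of $I$ that express $a_{I,j}\in I$. The
\emph{grounding hammer} returns the \emph{finite abstraction}
\[
\psi\;=\;\gnd_B(N)\;\wedge\;\idef(B)\;\wedge
\bigvee_{\rho\colon\vars(\phi)\to B}\neg\phi\rho .
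\]

The \emph{Datalog hammer} fixes an arbitrary injective placement $\beta$. For
each arithmetic atom $A$ of $N$, with variables $\bar x$, it takes a fresh
predicate $P_A$. The set $\tren(N)$ results from $N$ by replacing every
premise $A$ by the premise $P_A(\bar x)$. The set $\tfacts(N,B)$ consists of
the facts $P_A(\bar x\tau)$ for all $\tau\colon\vars(A)\to B$ such that
$A\tau\beta$ is true. The goal $G$ is the last conjunct of $\psi$ with its
arithmetic atoms evaluated under $\beta$. The output is the arithmetic-free
set
\[
N_D\;=\;\tren(N)\cup\tfacts(N,B)\cup\{G\}.
\]
If $N$ is Horn and $\phi=P(\bar y)$, then $N_D$ is a set of Horn clauses,
i.e., a Datalog program. The case without a conjecture is $\phi=\bot$, where
$G$ is true and can be dropped.

\subsubsection*{Renaming within Intervals:}

We regard the expressions $P(\bar s)$, for tuples $\bar s$ of reals, as
propositional variables. A valuation of them is the same thing as an
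interpretation of the free predicates. For $X\subseteq\Real$ let
\[
N[X]=\{\,C\tau \mid (\Lambda\parallel C)\in N,\
\tau\colon\vars(\Lambda\parallel C)\to X,\ \Lambda\tau\text{ is true}\,\}.
\]
For $\bar r\in\Real^k$, let $\phi[\bar r]$ be the propositional formula
obtained from $\phi$ by inserting $\bar r$ for $\bar y$ and evaluating the
bounds. Maps are applied to tuples componentwise.

\begin{lemma}[Renaming]\label{lem:rename}
Let $X,Y\subseteq\Real$, and let $f\colon X\to Y$ be \emph{interval
preserving}, i.e., $f(X\cap I)\subseteq I$ for all $I\in\intvp$. For every
$\bar r\in X^k$,
\[
N[X]\models\phi[\bar r]\quad\text{implies}\quad N[Y]\models\phi[f(\bar r)].
\]
\end{lemma}

\begin{proof}
Call an atom $P(\bar s)$ over $X$ \emph{idle} if $P\in S$ and $P(\bar s)$ is
not a fact of $N$. Let $\theta$ replace each idle atom by $\bot$ and each
other atom $P(\bar s)$ over $X$ by $P(f(\bar s))$. Since $\phi$ has no
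predicate from $S$, (I1) gives $\phi[\bar r]\theta=\phi[f(\bar r)]$. By
closure under substitution, it suffices to show that $\theta$ turns every
clause of $N[X]$ into a tautology or a clause of $N[Y]$.

Let $C\tau\in N[X]$ come from $\Lambda\parallel C$. An idle atom can occur in
$C\tau$ only negatively, and if one does, then $C\tau\theta$ is a tautology.
Otherwise $C\tau\theta=C\tau'$ for $\tau'=f\circ\tau$, and we have to show
that $\Lambda\tau'$ is true. Let $\sigma$ be the restriction of $\tau$ to the
variables of the $S$-literals of $C$. Its values are arguments of $S$-facts,
so $f$ fixes them by~(I2), and $\tau'$ also extends $\sigma$. If
$\Lambda\parallel C$ is an $S$-fact, this means $\tau'=\tau$. If not, then
$\elim$ processes $(\Lambda\parallel C)\sigma$ and does not omit it, because
$\tau$ satisfies $\Lambda\sigma$. Hence $\Lambda\sigma$ is equivalent to a
conjunction of bounds of $\elim(S,N)$. These hold under $\tau$, and by~(I1)
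also under $\tau'$. So $\Lambda\tau'$ is true.
\end{proof}

Applying the lemma once in each direction gives the correctness of both
hammers:

\begin{theorem}\label{thm:main}
For every admissible $(N,S,\phi)$ and every injective placement $\beta$, the
following are equivalent:
\begin{itemize}
\item[(a)] $N\models\forall\bar y.\phi$, i.e.,
$N\wedge\exists\bar y.\neg\phi$ is unsatisfiable;
\item[(b)] $\psi$ is unsatisfiable;
\item[(c)] $N_D$ is unsatisfiable.
\end{itemize}
\end{theorem}

\begin{proof}
Say that the conjecture \emph{holds over} $X\subseteq\Real$ if
$N[X]\models\phi[\bar r]$ for all $\bar r\in X^k$. We first spell out the
three statements in these terms.
\begin{itemize}
\item[(a)] says that the conjecture holds over $\Real$. This is the definition
of entailment.
\item[(b)] says that it holds over $B\gamma$ for every placement $\gamma$. For
a model of $\psi$ is exactly a placement $\gamma$ together with a valuation
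that satisfies $N[B\gamma]$ and falsifies $\phi[\bar r]$ for some
$\bar r\in(B\gamma)^k$.
\item[(c)] says that it holds over $B\beta$. To see this, ground $N_D$ over
$B$ and identify $B$ with $B\beta$. An atom $P_A(\bar x\tau)$ is a fact if
$A\tau$ is true and has no positive occurrence otherwise. So replacing it by
the truth value of $A\tau$ does not affect satisfiability. What remains is
$N[B\beta]$ together with $\bigvee_{\bar r\in(B\beta)^k}\neg\phi[\bar r]$.
\end{itemize}

\noindent (a)$\Rightarrow$(b): Let $\gamma$ be a placement. Since $B\gamma$
meets every interval, the identity on $B\gamma$ extends to an interval
preserving map $f\colon\Real\to B\gamma$. For $\bar r\in(B\gamma)^k$,
Lemma~\ref{lem:rename} turns $N[\Real]\models\phi[\bar r]$ into
$N[B\gamma]\models\phi[\bar r]$.

\smallskip\noindent (b)$\Rightarrow$(c): Take $\gamma=\beta$.

\smallskip\noindent (c)$\Rightarrow$(a): Let $\bar r\in\Real^k$. Each interval
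$I$ contains exactly $\min(m,|I|)$ points of $B\beta$, and at most that many
distinct entries of $\bar r$. So some interval preserving map
$f\colon B\beta\to\Real$ has all entries of $\bar r$ in its image, say
$\bar r=f(\bar s)$. Lemma~\ref{lem:rename} turns
$N[B\beta]\models\phi[\bar s]$ into $N[\Real]\models\phi[\bar r]$.
\end{proof}

The equivalence of (a) and~(b) is Lemma~12 of~\cite{Hammer}. The equivalence
of (a) and~(c), for Horn $N$ with $\phi=P(\bar y)$ and with $\phi=\bot$, gives
the two statements of Lemma~14 of~\cite{Hammer}.

\begin{example}
We illustrate the role of idle atoms. Let $S=\{T\}$,
\[
N=\{\,x=1\parallel T(x),\quad z<x\parallel\neg T(x)\vee Q(z)\,\},
\qquad \phi=(y\geq1\vee Q(y)).
\]
The intervals are $(-\infty,1)$, $[1,1]$, and $(1,\infty)$. Let $f$ map them
to $0$, $1$, and $2$. The clause $\neg T(1)\vee Q(-7)$ of $N[\Real]$ becomes
$\neg T(1)\vee Q(0)$, which lies in $N[\{0,1,2\}]$. Renaming the clause
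$\neg T(5)\vee Q(4)$ in the same way would give $\neg T(2)\vee Q(2)$, which
does not, because $f$ fails to preserve $z<x$. But $T(5)$ is idle, so
$\theta$ turns this clause into a tautology.
\end{example}

\subsubsection*{Existential and Positive Conjectures:}

For completeness, we include the reductions by which~\cite{Hammer} handles
the other forms of conjectures. Both add only clauses whose arithmetic atoms
are bounds and whose predicates lie outside $S$, so the input stays admissible
with the same $S$. Call $\phi$ \emph{positive} if it is built from atoms by
$\wedge$ and $\vee$.

\begin{corollary}
For admissible $(N,S,\phi)$, both $N\models\forall\bar y.\phi$ and
$N\models\exists\bar y.\phi$ are decidable. If $N$ is Horn and $\phi$ is
positive, each is equivalent to the unsatisfiability of a computable Datalog
program.
\end{corollary}

\begin{proof}
With $\beta$ chosen rational, $\gnd_B(N_D)$ is a finite, computable
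propositional problem. This decides the universal case. The existential case
is the universal problem $N\cup N'\models\bot$, where $N'$ is a clause normal
form of $\forall\bar y.\neg\phi$.

Now let $N$ be Horn and $\phi$ positive. For each subformula $\chi$ of $\phi$,
let $R_\chi$ be an atom with a fresh predicate and arguments $\vars(\chi)$.
Let $D$ consist of the Horn clauses $\chi\to R_\chi$ for atoms $\chi$,
$R_{\chi_1}\wedge R_{\chi_2}\to R_\chi$ for $\chi=\chi_1\wedge\chi_2$, and
$R_{\chi_1}\to R_\chi$, $R_{\chi_2}\to R_\chi$ for $\chi=\chi_1\vee\chi_2$. By
induction, $D$ entails $\chi\to R_\chi$. Conversely, every model of $N$
expands to a model of $N\cup D$ by interpreting each $R_\chi$ as $\chi$. Hence
$N\models\forall\bar y.\phi$ if and only if
$N\cup D\models\forall\bar y.R_\phi$, and $N\models\exists\bar y.\phi$ if and
only if $N\cup D\cup\{\neg R_\phi\}\models\bot$. Theorem~\ref{thm:main}
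applies to both problems, and in both the set $N_D$ is Horn.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On admissible inputs, the two hammers of~\cite{Hammer} are correct for the
same reason: entailment survives every renaming of the reals that respects the
intervals. Renaming the reals to test points shows that no valid conjecture is
missed, and it needs only that every interval has a test point. Renaming test
points to reals shows that no invalid conjecture is accepted, and it is the
only step that needs $m$ test points per infinite interval. The translations
are unchanged, so the case studies and experiments of~\cite{Hammer} are
unaffected. A natural next question is whether one map per argument position
gives an equally short treatment of test point schemes such as those
of~\cite{Sorted,HVW}.

\end{document}
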